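# A Short Proof of the Lower Bound for Estimating a Probability with Finite Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*—Consider a time-invariant $n$-state machine, deterministic or probabilistic, that reads independent Bernoulli($p$) bits and estimates $p$ from its current state. Leighton and Rivest proved that its long-run mean-square error is $\Omega(1/n)$ for some $p$. A short self-contained proof of this theorem is given, with a better constant for every $n$. The proof uses the linearity of a determinant in each row and the Cauchy–Schwarz inequality. It needs no tree theorem and treats reducible and irreducible machines alike. The same argument gives an $\Omega(1/n)$ bound on the error averaged over a uniform $p$. An explicit probabilistic counter shows that the new worst-case constant is asymptotically sharp: the optimal worst-case error of probabilistic machines is $(1+o(1))/(6n)$.

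## I. Introduction

Suppose that $X_1,X_2,\ldots$ are independent bits, each equal to one with an unknown probability $p$ and to zero with probability $q=1-p$. A *finite-state estimator* (FSE) has states $1,\ldots,n$, a start state $S_0=s$, two stochastic matrices $P_0$ and $P_1$, and real estimates $\eta_1,\ldots,\eta_n$. On reading $x$ in state $i$, it moves to state $j$ with probability $(P_x)_{ij}$. It is *deterministic* if all these probabilities are zero or one. With $S_t$ denoting the state after $t$ inputs, its mean-square error is

$$\sigma^2(p)=\lim_{T\to\infty}\frac1T\sum_{t=1}^{T}E\big[(\eta_{S_t}-p)^2\big].$$

For example, Samaniego [12] gave a probabilistic counter with $\sigma^2(p)=pq/(n-1)$, which is about $1/(4n)$ in the worst case. The fact that only $n$ estimates are available forces a worst-case error of order just $1/n^2$. The main theorem of Leighton and Rivest [11] closes this gap. It says that every $n$-state FSE has $\sigma^2(p)=\Omega(1/n)$ for some $0<p<1$. Explicitly, their proof gives

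$$\sigma^2(p)\ge\frac{2n(n+1)}{(3n+2)(3n+1)^2}\sim\frac{2}{27n}.\tag{1}$$

We will prove the following stronger statement.

*Theorem 1:* For every $n\ge1$, every $n$-state FSE, probabilistic or deterministic, satisfies

$$\sup_{0<p<1}\sigma^2(p)\ \ge\ \frac{1}{\big(3+\sqrt{6(n-1)}\,\big)^2}\ \ge\ \frac1{12n+6}\tag{2}$$

and

$$\int_0^1\sigma^2(p)\,dp\ \ge\ \frac{1}{\big(2\sqrt3+3\sqrt{n-1}\,\big)^2}.\tag{3}$$

The bound (2) strictly exceeds (1) for every $n$, because $(3n+2)(3n+1)^2-2n(n+1)(12n+6)=3n^3+3n+2$. The bound (3) answers the question about the uniform prior in the third open problem of [11].

The original proof writes the long-run state probabilities as ratios of polynomials of degree $n-1$ in $p$ and $q$ with nonnegative coefficients. It obtains this form from the Markov chain tree theorem, which it derives from the all-minors matrix tree theorem and an analysis of transient states and closed classes. Leighton and Rivest remark that the degree bound and the nonnegativity are easy to get separately, but that getting both appears to need the whole tree theorem.

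Our first observation is that, once time is discounted, both come from expanding one determinant. Our second is that the lower bound then follows by integrating one covariance inequality. This replaces the beta integrals of [11] and gives the sharp asymptotic constant $1/6$.

Section II proves the one lemma about Markov chains that we need. Section III constructs a probabilistic FSE that matches (2) asymptotically. Section IV proves Theorem 1 and does not depend on Section III. Section V discusses earlier work and open questions.

## II. Background on Markov Chains

The states of an FSE form a Markov chain with transition matrix $P=pP_1+qP_0$. As for any finite chain, the averages $M_t=(I+P+\cdots+P^{t-1})/t$ converge. If $\pi$ is row $s$ of their limit, then $\pi P=\pi$ and

$$\sigma^2(p)=\sum_j\pi_j(\eta_j-p)^2.$$

For $0<\lambda<1$, define the *discounted* distribution and error by

$$\pi^\lambda_j=(1-\lambda)\sum_{t\ge0}\lambda^t(P^t)_{sj},\qquad \sigma_\lambda^2(p)=\sum_j\pi_j^\lambda(\eta_j-p)^2.$$

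Then $\sigma_\lambda(p)\to\sigma(p)$ for every $p$ as $\lambda\to1$. Indeed, $\pi_j^\lambda$ is the average of the numbers $(M_t)_{sj}$, $t\ge1$, with weights $(1-\lambda)^2t\lambda^{t-1}$, and these weights sum to one while each tends to zero.

*Lemma 1:* Fix $0<\lambda<1$. There are constants $a_{jk}\ge0$ and a polynomial $g$, positive on $[0,1]$, such that

$$\pi_j^\lambda=\frac1{g(p)}\sum_{k=0}^{n-1}a_{jk}\,p^kq^{n-1-k}\qquad(1\le j\le n,\ \ 0\le p\le1).$$

*Proof:* Let $Q$ be any stochastic matrix. For $0\le z<1$, the matrix $I-zQ$ has the nonnegative inverse $\sum_t z^tQ^t$. Its determinant equals one at $z=0$ and never vanishes on $[0,1)$, so it is positive there. By Cramer's rule, the adjugate

$$A(Q):=\operatorname{adj}(I-\lambda Q)=\det(I-\lambda Q)\sum_{t\ge0}\lambda^tQ^t$$

therefore has nonnegative entries. Taking $Q=P$ gives $\pi_j^\lambda=A(P)_{sj}/g(p)$, where $g(p)=\det(I-\lambda P)/(1-\lambda)>0$.

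The cofactor $A(P)_{sj}$ does not involve row $j$ of

$$I-\lambda P=p(I-\lambda P_1)+q(I-\lambda P_0),$$

and it is linear in each of the other $n-1$ rows. Expanding in these rows gives

$$A(P)_{sj}=\sum_{U\subseteq\{1,\ldots,n\}\setminus\{j\}}p^{|U|}q^{n-1-|U|}\,A(Q_U)_{sj},$$

where $Q_U$ takes the rows indexed by $U$ from $P_1$ and all other rows from $P_0$. Each $Q_U$ is stochastic and independent of $p$, so each $A(Q_U)_{sj}$ is a nonnegative constant. Collecting the terms with $|U|=k$ gives $a_{jk}$. ∎

## III. An Improved Probabilistic FSE

This section serves only to show that the constant in (2) is asymptotically sharp. Choose $0=\theta_0<\theta_1<\cdots<\theta_n=1$ so that

$$\int_{\theta_{j-1}}^{\theta_j}x(1-x)\,dx=\frac1{6n}\qquad(1\le j\le n).$$

State $j$ represents the interval $[\theta_{j-1},\theta_j]$. Let $\delta_j$ be the length of this interval, and let the estimate $\eta_j$ be its midpoint. On input one, the FSE moves from $j$ to $j+1$ with probability $1-\theta_j$. On input zero, it moves from $j$ to $j-1$ with probability $\theta_{j-1}$. Otherwise it stays at $j$. The start state is arbitrary.

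*Theorem 2:* For $n\ge2$ and $0\le p\le1$, this probabilistic FSE satisfies

$$\sigma^2(p)\le\frac1{6(n-\sqrt n)}.$$

*Proof:* Since $\pi$ is stationary, the flows between neighboring states balance:

$$\pi_j\,p(1-\theta_j)=\pi_{j+1}\,q\theta_j\qquad(1\le j<n).$$

Multiply by $\theta_j-p$ and sum over $j$. Because $\theta_0=0$ and $\theta_n=1$, the result can be written as

$$\sum_{j=1}^n\pi_j\big[p(1-\theta_j)(\theta_j-p)-q\theta_{j-1}(\theta_{j-1}-p)\big]=0.$$

Substituting $\theta_j=\eta_j+\delta_j/2$ and $\theta_{j-1}=\eta_j-\delta_j/2$ turns the bracket into

$$\delta_j\eta_j(1-\eta_j)-\frac{\delta_j^2}{4}-(1-\delta_j)(\eta_j-p)^2.$$

The defining condition on the intervals says that

$$\delta_j\eta_j(1-\eta_j)-\frac{\delta_j^3}{12}=\frac1{6n}.\tag{4}$$

As $\delta_j^3/12\le\delta_j^2/4$, it follows that

$$\sum_j\pi_j(1-\delta_j)(\eta_j-p)^2\le\frac1{6n}.$$

Finally, $\delta_j/2\le\eta_j\le1-\delta_j/2$, so (4) gives $1/(6n)\ge\delta_j^2/2-\delta_j^3/3\ge\delta_j^2/6$. Hence $1-\delta_j\ge1-1/\sqrt n$ for all $j$, and the theorem follows. ∎

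Together, Theorems 1 and 2 show that the infimum of $\sup_p\sigma^2(p)$ over $n$-state probabilistic FSE's is $1/(6n)+O(n^{-3/2})$.

## IV. The Lower Bound

We will show that every $n$-state FSE satisfies

$$\frac16\ \le\ \int_0^1|2p-1|\,\sigma\,dp+\left((n-1)\int_0^1pq\,\sigma^2\,dp\right)^{1/2}.\tag{$*$}$$

Both parts of Theorem 1 follow at once. If $r=\sup_{0<p<1}\sigma(p)$, then $(*)$ gives $1/6\le r/2+r\sqrt{(n-1)/6}$. This is the first inequality of (2), and the second is an instance of $(x+y)^2\le2x^2+2y^2$. If instead $r=(\int_0^1\sigma^2\,dp)^{1/2}$, then Cauchy–Schwarz and $pq\le1/4$ give $1/6\le r/\sqrt3+r\sqrt{n-1}/2$, which is (3).

*Proof of $(*)$:* The functions $\sigma_\lambda$ are bounded by $1+\max_j|\eta_j|$ and converge pointwise to $\sigma$. By bounded convergence, it suffices to prove $(*)$ for $\sigma_\lambda$ with $\lambda$ fixed.

By Lemma 1, for each $p$ we can define a pair of random variables $(J,K)$ by

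$$\Pr(J=j,\ K=k)=\frac{a_{jk}\,p^kq^{n-1-k}}{g(p)}.$$

Here $J$ has distribution $\pi^\lambda$, and $0\le K\le n-1$. For any fixed function $Y$ of $(J,K)$, the mean $EY$ is smooth in $p$ on $[0,1]$. The operator $pq\,\frac{d}{dp}$ multiplies $p^kq^{n-1-k}$ by $k-(n-1)p$, so the quotient rule gives

$$pq\,\frac{d}{dp}EY=\operatorname{Cov}(Y,K).\tag{5}$$

Put $b(p)=E\eta_J-p$ and $m(p)=EK$, so that $\sigma_\lambda^2=b^2+\operatorname{Var}\eta_J$. Taking $Y=K$ in (5) gives $\operatorname{Var}K=pq\,m'$, and in particular $m'\ge0$. Taking $Y=\eta_J$ and using Cauchy–Schwarz gives

$$pq\,(1+b')=\operatorname{Cov}(\eta_J,K)\le\sigma_\lambda\sqrt{pq\,m'}.$$

Now integrate over $[0,1]$, using integration by parts on the left and Cauchy–Schwarz on the right:

$$\frac16+\int_0^1(2p-1)\,b\,dp\ \le\ \left(\int_0^1m'\,dp\int_0^1pq\,\sigma_\lambda^2\,dp\right)^{1/2}.$$

Since $|b|\le\sigma_\lambda$ and $\int_0^1m'\,dp=m(1)-m(0)\le n-1$, this proves $(*)$, and with it Theorem 1. ∎

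## V. Remarks

The survey [4] describes the literature on estimation with finite memory. The plan of first finding a representation by polynomials with nonnegative coefficients, and then averaging over $p$, is due to Leighton and Rivest [11]. Their paper has two further results, which we neither use nor reprove. One is that FSE's moving only between neighboring states are as accurate as general ones. The other is a deterministic FSE with error $O(\log n/n)$, which Berg, Ordentlich, and Shayevitz [3] later improved to $O(1/n)$.

The closest later work known to us is that of Jain and Tyagi [10]. They explain the rate $1/n$ through bounds for discrete exponential families, showing that some two biases at distance $1/\sqrt n$ have effectively only $O(\sqrt n)$ states available to separate them. Section IV takes the same view of the states as a budget shared among the values of $p$: the Fisher information of $(J,K)$ is $m'/(pq)$, and $m$ can rise by at most $n-1$ in total. We claim no novelty for that idea. Our comparison with [10] rests on its abstract.

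The other ingredients also have precedents. Aaronson and Drucker [1, Lemma 12], following Aaronson and Watrous, use discounting and Cramer's rule to show that the limiting acceptance probability of a coin-driven automaton is rational in $p$. Expansion by rows occurs in proofs of the matrix tree theorem, for example [7]. The matrix-forest theorem (see [5]) evaluates the cofactors in Lemma 1 combinatorially, and the tree theorem for irreducible chains has short proofs such as [2]. The saving here is that only the *signs* of the cofactors matter, and a geometric series supplies them for every chain.

Identity (5) is standard for exponential families, and the inequality drawn from it is the Cramér–Rao bound. Its use as a differential inequality for the bias goes back to Hodges and Lehmann [8], and the integration by parts is in the spirit of the van Trees inequality [6]. The counter of Section III is a nonuniform version of Samaniego's [12], since equally spaced $\theta_j$ give his binomial stationary distribution. Its step rule, with one fixed $\theta$, appears in [1, Sec. 2.5] for the testing problem of Hellman and Cover [9].

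We know of no earlier proof of the lower bound that avoids tree theorems, and of no earlier determination of the constant $1/6$. Three questions are left open here.

1) What is the exact optimal worst-case error for each $n$? This is the second open problem of [11], and Theorems 1 and 2 settle it only asymptotically.
2) What is the best constant for deterministic FSE's? The construction of [3] has error less than $600/n$.
3) What is the best constant for the uniform prior? Asymptotically it is at least $1/9$ by (3), and at most $1/6$ by Samaniego's counter.
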